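# Limits of Norm-Based Distance Measures in Globalized Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The globalized robust counterpart (GRC) permits constraint violations up to a weight times a distance to an inner uncertainty set. Minimizing the sum of the weights has been proposed as a way to obtain small average violations. We determine how well this can work for constraints that are affine in $L\ge 2$ independent perturbations with Beta-like densities on $[-1,1]$. Consider nominally feasible constraints whose violation probabilities are at least $\varepsilon$, and let $\varepsilon\to0$ with $L$ fixed. For uniform perturbations, the best distance measure that is a convex function of a norm misses the smallest average violation by a worst-case factor of exact order $\varepsilon^{-(2L-2)/(3L-1)}$. Here the norm, the function and both uncertainty sets are all chosen optimally. A sum of $K$ such measures lowers the exponent to order $1/K$, and no further. We then construct an extended-valued distance measure whose GRC is an explicit convex system and whose factor is bounded independently of $\varepsilon$, $L$ and the number of constraints. For uniform, triangular and symmetric log-concave Beta perturbations, this factor is at most $\sqrt{12}$.

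**Keywords:** robust optimization, globalized robust counterpart, average constraint violation, lower bounds

## 1 Introduction

A robust solution of an uncertain optimization problem satisfies the constraints for every scenario in a prescribed set. When no solution can do so for all scenarios that may occur, some violations have to be accepted, and their average size becomes a natural measure of quality.

The *globalized robust counterpart* (GRC) of Ben-Tal et al. (2006) bounds the violation in each scenario by a multiple of its distance to an inner uncertainty set. Ben-Tal, Brekelmans, den Hertog and Vial (2015), henceforth BBHV, derive tractable GRCs for nonlinear distance measures, and propose to minimize the sum of the weights of these measures over all constraints. In their inventory experiment, with uniform, triangular and Beta perturbations, a squared norm gives smaller average violations than a norm. This raises the question of how much can be gained by choosing the distance measure well.

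Several lines of work are related. Ben-Tal et al. (2010) connect relaxed robust constraints to convex risk measures. Robust satisficing (Long et al., 2023) also minimizes a weight, and with a single data point it is a case of the BBHV model (Ramachandra et al., 2021). Kurtz and van Parys (2026) compare a decision with the best worst-case decision at every uncertainty level. Bertsimas et al. (2021) bound the violation probability of robust solutions, and Nemirovski and Shapiro (2006) and Chen and Sim (2009) give convex upper bounds on violation probabilities and average violations. We know of no earlier result that determines how far the BBHV solution can be from the solution with the smallest average violation.

We call this worst-case factor the *loss* of the distance measure. For constraints that are affine in the perturbations, our results are the following.

- We find the exact order of the smallest loss among all norm-based distance measures, in fixed dimension and for a class of distributions that contains the four tested by BBHV (Theorem 1). It is a power of $1/\varepsilon$, where $\varepsilon$ is the smallest violation probability of interest. This holds even if all ingredients are tuned to the distribution and to $\varepsilon$.
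- In the same setting, the loss remains a power of $1/\varepsilon$ for separable measures, and for the extensions of BBHV to any fixed number of uncertainty sets or norms (Proposition 2 and Theorem 2).
- We give a distance measure, built from the marginal distributions, whose loss is bounded uniformly in $\varepsilon$ and in the dimension (Theorem 3). The bound is $\sqrt{12}$ for three of the four distributions and a larger constant for the fourth. For an affine constraint, the GRC needs one extra scalar variable.

The last construction inserts a variance factor into the exponential bound of Nemirovski and Shapiro (2006). Such factors, and their derivation by exponential tilting, are classical (Bahadur and Ranga Rao, 1960; Talagrand, 1995; Fan et al., 2012). Our contribution on this point is a version that is convex in the coefficients of the constraint and remains accurate up to the boundary of the support.

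Section 2 defines the loss, and Section 3 reduces it to a pointwise comparison of two functions. Section 4 proves the lower bounds and the matching constructions. Section 5 presents the new distance measure, and Section 6 discusses the scope of the results.

### Notation

We write $t_+=\max\{t,0\}$, $e_j$ for the unit vectors, $\mathbf 1$ for the all-one vector, and $Q=[-1,1]^L$. The indicator and support functions of a set $S$ are $\delta(\cdot\mid S)$ and $\delta^*(\cdot\mid S)$. The convex conjugate of $g$ is $g^*$, the dual norm is $\|\cdot\|_*$, and $f_*(y,x)=\inf_\zeta\{y^T\zeta-f(\zeta,x)\}$.

The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $L$ and on the numbers $\kappa,c_0,\bar\varepsilon$ introduced in Section 2. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Average behavior of the GRC approach

Consider constraints $f_i(\zeta,x)\le0$, $i=1,\dots,p$, with decision $x\in X$ and perturbation $\zeta\in\mathbb R^L$ whose nominal value is $0$. Let $0\in Z_1\subset Z_2$, with $Z_1$ compact and convex and $Z_2$ closed and convex. The GRC with distance measure $\phi$ and weight $\theta_i$ is

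$$f_i(\zeta,x)\le\theta_i\min_{\zeta'\in Z_1}\phi(\zeta,\zeta'),\qquad\forall\zeta\in Z_2 .$$

It depends on $\phi$, $Z_1$ and $Z_2$ only through

$$g(\zeta)=\min_{\zeta'\in Z_1}\phi(\zeta,\zeta')+\delta(\zeta\mid Z_2).$$

We call any closed convex function $g:\mathbb R^L\to[0,\infty]$ with $g(0)=0$ an *allowance*. The weight needed by a constraint $\ell(\zeta)\le 0$ is

$$\theta_g(\ell)=\inf\{\theta>0\mid \ell(\zeta)\le\theta g(\zeta)\ \ \forall\zeta\in\mathbb R^L\},$$

and the model of BBHV (Section 5.2) becomes

$$\min_{x\in X}\ \sum_{i=1}^p\theta_g\big(f_i(\cdot,x)\big).\tag{GRC-sum}$$

Solutions are evaluated under a random perturbation $\xi$. Put

$$P(\ell)=\Pr(\ell(\xi)>0),\qquad V(\ell)=\mathrm E[\ell(\xi)_+].$$

The *average violation* of $x$ is $\sum_iV(f_i(\cdot,x))$. This is the criterion that BBHV report as "sum violation".

**Assumption 1.** The variables $\xi_1,\dots,\xi_L$ are independent and take values in $(-1,1)$. For some $\kappa>0$ and $c_0\ge1$, their densities satisfy

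$$c_0^{-1}(1-|z|)^{\kappa-1}\le p_j(z)\le c_0(1-|z|)^{\kappa-1}.$$

This covers the uniform distribution ($\kappa=1$), the symmetric triangular distribution ($\kappa=2$), and every Beta$(\kappa,\kappa)$ distribution on $[-1,1]$.

Fix $\bar\varepsilon\in(0,1]$. For small $\varepsilon>0$, let $\mathcal L_\varepsilon$ be the set of affine functions $\ell$ with $\ell(0)\le0$ and $\varepsilon\le P(\ell)\le\bar\varepsilon$. A small $\bar\varepsilon$ leaves room for a large inner uncertainty set. The *loss* of $g$ is

$$R_\varepsilon(g)=\frac{\sup_{\ell\in\mathcal L_\varepsilon}\theta_g(\ell)/V(\ell)}{\inf_{\ell\in\mathcal L_\varepsilon}\theta_g(\ell)/V(\ell)}.$$

We set $R_\varepsilon(g)=\infty$ if the numerator is infinite or the denominator is zero. In particular, this happens if the GRC rejects a constraint in $\mathcal L_\varepsilon$ at every weight, or accepts one at every positive weight. In all other cases the loss is the exact approximation factor of (GRC-sum).

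**Proposition 1.** *Let $0<\theta_g(\ell)<\infty$ on $\mathcal L_\varepsilon$. Consider problems with $f_i(\cdot,x)\in\mathcal L_\varepsilon\cup\{0\}$ for all $i$ and all $x\in X$.*

1. *If $R_\varepsilon(g)<\infty$, the average violation of an optimal solution of (GRC-sum) is at most $R_\varepsilon(g)$ times that of any $x\in X$.*
2. *No smaller factor is valid, even for linear problems with $X=[0,1]$ and $p=2$.*

*Proof.* For some $c>0$ we have $cV\le\theta_g\le cR_\varepsilon(g)V$ on $\mathcal L_\varepsilon\cup\{0\}$. Summing over the constraints proves the first part.

For the second part, let $0<R<R_\varepsilon(g)$ and choose $\ell_1,\ell_2\in\mathcal L_\varepsilon$ with $\theta_g(\ell_1)/V(\ell_1)>R\,\theta_g(\ell_2)/V(\ell_2)$. Scale them so that $\theta_g(\ell_2)=1$ and $\theta_g(\ell_1)=1+t$. For small $t>0$ we then have $V(\ell_2)>RV(\ell_1)$. Take the constraints

$$x\,\ell_1(\zeta)\le0,\qquad(1-x)\,\ell_2(\zeta)\le0 .$$

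The weights sum to $1+tx$, so (GRC-sum) selects $x=0$. The average violation at $x=1$ is smaller by a factor exceeding $R$. □

Fixing a different allowance for each constraint in advance does not help. With allowances $g_1$ and $g_2$, the same construction, in one of the two possible orders, forces a factor of at least $\sqrt{R_\varepsilon(g_1)R_\varepsilon(g_2)}$.

## 3 Deriving bounds on the loss

Assumption 1 is in force in Sections 3 and 4. For $\zeta\in Q$ define

$$u_j=1-|\zeta_j|,\qquad m(\zeta)=\min_ju_j,\qquad d(\zeta)=\prod_{j=1}^Lu_j^\kappa,$$

and let $d=0$ outside $Q$. The *depth* $d$ is continuous, $d(0)=1$, and

$$m^{\kappa L}\le d\le m^\kappa\quad\text{on }Q.\tag1$$

We show that the loss essentially measures how far $g$ is from a multiple of $1/d$. The first step is an estimate for caps of the cube, of a kind familiar from the theory of floating bodies (Bárány and Larman, 1988).

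**Lemma 1.** *Let $\ell(\zeta)=y^T\zeta-s$ with $h=\max_Q\ell>0$, and let $t_j=\min\{1,h/|y_j|\}$. Then*

$$P(\ell)\asymp\prod_jt_j^\kappa,\qquad V(\ell)\asymp hP(\ell).$$

*Every $\zeta$ with $\ell(\zeta)\ge0$ has $d(\zeta)\lesssim P(\ell)$, and some $\zeta$ with $\ell(\zeta)\ge h/2$ has $d(\zeta)\asymp P(\ell)$.*

*Proof.* Assumption 1 is invariant under coordinate reflections, so we may take $y\ge0$. Then $\ell(\zeta)=h-\sum_jy_j(1-\zeta_j)$.

If $\zeta\in Q$ and $\ell(\zeta)\ge0$, then $u_j\le t_j$ for all $j$. Hence $d(\zeta)\le\prod t_j^\kappa$ and $P(\ell)\lesssim\prod t_j^\kappa$. Also $V(\ell)\le hP(\ell)$.

Conversely, $\ell\ge h/2$ on the box $0\le1-\zeta_j\le t_j/(2L)$. Both the probability of this box and the depth of its innermost vertex are of order $\prod t_j^\kappa$. □

**Lemma 2.** *There are constants $C\ge1$ and $d_0\in(0,1)$ with the following property. If $R_\varepsilon(g)<\infty$, then a positive multiple $\tilde g$ of $g$ satisfies*

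$$\frac1{d(\zeta)}\le\tilde g(\zeta)\le\frac{CR_\varepsilon(g)}{d(\zeta)}\qquad\text{whenever }C\varepsilon\le d(\zeta)\le d_0.$$

*Proof.* Write $R=R_\varepsilon(g)$, and scale $g$ so that $V/R\le\theta_g\le V$ on $\mathcal L_\varepsilon$. Fix $\zeta$ with $C\varepsilon\le d(\zeta)\le d_0$. By reflection, assume $\zeta\ge0$.

The function $\ell(z)=L+1-\sum_j(1-z_j)/u_j$ has $\ell(\zeta)=1$, and Lemma 1 gives $V(\ell)\asymp P(\ell)\asymp d(\zeta)$. If $C$ is large and $d_0$ is small, then $\varepsilon\le P(\ell)\le\bar\varepsilon$. Moreover $\ell(0)<0$, since otherwise $1=d(0)\lesssim P(\ell)\lesssim d_0$. Thus $\ell\in\mathcal L_\varepsilon$, and

$$g(\zeta)\ge1/\theta_g(\ell)\ge 1/V(\ell)\gtrsim1/d(\zeta).$$

For the upper bound, let $0<M<g(\zeta)$. Since $g$ is closed and convex, it has an affine minorant $\ell(z)=y^Tz-s$ with $\ell(\zeta)\ge M$. Then $s\ge0$ and $\theta_g(\ell)\le1$. Lemma 1 gives $P(\ell)\gtrsim d(\zeta)$, so $P(\ell)\ge\varepsilon$ for large $C$.

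- If $P(\ell)\le\bar\varepsilon$, then $\ell\in\mathcal L_\varepsilon$ and $R\ge V(\ell)\gtrsim Md(\zeta)$.
- Otherwise, increase $s$ to obtain $\ell'$ with $P(\ell')=\bar\varepsilon$. Then $\ell'\in\mathcal L_\varepsilon$ and $\theta_g(\ell')\le1$. By Lemma 1, all numbers $t_j$ of $\ell'$ are $\gtrsim1$, so $\max_Q\ell'\gtrsim\|y\|_1\ge y^T\zeta\ge M$. Hence $R\ge V(\ell')\gtrsim M\ge Md(\zeta)$.

Thus $g(\zeta)\lesssim R/d(\zeta)$. A final rescaling by a constant completes the proof. □

The classes of allowances below are closed under positive scaling, and our bounds ignore constant factors. When proving a lower bound, we may therefore rename $C\varepsilon$ as $\varepsilon$ and $CR_\varepsilon(g)$ as $R\ge 1$, and assume

$$\frac1{d(\zeta)}\le g(\zeta)\le\frac R{d(\zeta)}\qquad\text{whenever }\varepsilon\le d(\zeta)\le d_0.\tag2$$

Since $g$ is finite at these points, they all belong to the outer uncertainty set. That set plays no further role in the lower bounds.

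**Lemma 3.** *Let $g$ be an allowance that is infinite outside $Q$. Suppose that $g(\zeta)\gtrsim\|\zeta\|_\infty/d(\zeta)$ whenever $d(\zeta)\ge\varepsilon$, and that $g(\zeta)\lesssim R/d(\zeta)$ whenever $d(\zeta)>0$. Then $R_\varepsilon(g)\lesssim R$.*

*Proof.* If $\zeta\in Q$ and $d(\zeta)<\varepsilon$, choose $t\in(0,1)$ with $d(t\zeta)=\varepsilon$. Convexity gives $g(\zeta)\ge g(t\zeta)/t\gtrsim\|\zeta\|_\infty/\varepsilon$.

Now let $\ell(\zeta)=y^T\zeta-s$ belong to $\mathcal L_\varepsilon$, so that $s\ge0$ and $h=\|y\|_1-s$. For $\zeta\in Q$ with $\ell(\zeta)>0$, Lemma 1 gives

$$\ell(\zeta)\le h\|\zeta\|_\infty\lesssim h\max\{d(\zeta),\varepsilon\}\,g(\zeta)\lesssim V(\ell)\,g(\zeta).$$

Hence $\theta_g(\ell)\lesssim V(\ell)$. Evaluating at the last point in Lemma 1 gives $\theta_g(\ell)\gtrsim hP(\ell)/R\asymp V(\ell)/R$. □

## 4 The loss of special distance measures

### 4.1 Distance measures based on a norm

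Let $\phi(\zeta,\zeta')=\alpha(\|\zeta-\zeta'\|)$, where $\|\cdot\|$ is any norm and $\alpha:[0,\infty)\to[0,\infty]$ is closed and convex with $\alpha(0)=0$. Such an $\alpha$ is nondecreasing, so

$$g(\zeta)=\alpha\big(\operatorname{dist}(\zeta,Z_1)\big)+\delta(\zeta\mid Z_2).\tag3$$

This class also contains the norm-based measures in a parameter $a=a_0+A\zeta$ when $A$ has full column rank.

**Theorem 1.** *Let Assumption 1 hold, let $L\ge2$, and put*

$$\gamma=\frac{(\kappa+1)(L-1)}{(2\kappa+1)L-\kappa}.$$

*For all sufficiently small $\varepsilon$,*

$$\inf_gR_\varepsilon(g)\asymp\varepsilon^{-\gamma},$$

*where the infimum is over all norms, functions $\alpha$ and sets $Z_1,Z_2$ in (3). This order is attained with $Z_1=\{0\}$, $Z_2=Q$ and a real-valued $\alpha$.*

*Proof of the lower bound.* We follow the level sets of $g$ toward a facet and toward a vertex of $Q$. The facet forces $\alpha$ to become steep while the level sets are still far from the vertex.

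Assume (2). We may also assume $R\le\varepsilon^{-\gamma}$. Since $\gamma<(L-1)/L$, the number $\varepsilon R^{L/(L-1)}$ is then as small as we wish.

For $r\ge0$, let $S_r=\{\zeta\mid\operatorname{dist}(\zeta,Z_1)\le r\}$ and

$$a(r)=1-\delta^*(e_1\mid S_r),\qquad b(r)=1-\delta^*(\mathbf 1/L\mid S_r).$$

Both functions are affine and decreasing, because $\delta^*(y\mid S_r)=\delta^*(y\mid Z_1)+r\|y\|_*$. Rescale the norm and the argument of $\alpha$ so that $a$ has slope $-1$. We need two consequences of (2).

First, suppose $1/d_0\le\alpha(r)\le1/(2\varepsilon)$. Then $S_r$ has no point of depth $1/(2\alpha(r))$. It is connected and contains $0$, so all its points have larger depth. By (1) and the inequality of arithmetic and geometric means,

$$a(r)>0,\qquad b(r)\ge(2\alpha(r))^{-1/(\kappa L)}.\tag4$$

The same argument shows that $d>d_0$ on $S_0$, so $a(0)\ge d_0^{1/\kappa}$.

Second, let $q\in[\varepsilon,d_0]$. If $\alpha(r)>R/q$, then $S_r$ contains every point of depth $q$. Taking such points on the rays through $e_1$ and $\mathbf 1$ gives

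$$\alpha(r)>R/q\quad\Longrightarrow\quad a(r)\le q^{1/\kappa}\ \text{ and }\ b(r)\le q^{1/(\kappa L)}.\tag5$$

*The facet.* By (2), $\alpha$ takes a finite value of at least $1/\varepsilon$. By continuity it takes all smaller positive values. Choose $r_1<r_2$ with $\alpha(r_1)=1/(4\varepsilon)$ and $\alpha(r_2)=1/(2\varepsilon)$, and put $\eta=(8R\varepsilon)^{1/\kappa}$. Then $a(r_1)\le\eta$ by (5) and $a(r_2)>0$ by (4). Therefore $r_2-r_1\le\eta$, and convexity yields

$$\alpha(r)\ge\frac{r-r_2}{4\varepsilon\eta},\qquad r\ge r_2.\tag6$$

Moreover, $r_1=a(0)-a(r_1)\ge d_0^{1/\kappa}/2$ for small $\varepsilon$. Since $b(0)\le1$ and $b(r_1)>0$, the slope of $b$ is at most $c_1=2d_0^{-1/\kappa}$ in absolute value.

*The vertex.* Put $\omega=cR^{-1/(\kappa(L-1))}$, where $c>0$ is a small constant, and choose $r_0$ with $2\alpha(r_0)=(4\omega)^{-\kappa L}$. If first $c$ and then $\varepsilon$ are small enough, then $r_0\le r_2$, and all values used below lie in the ranges required by (4) and (5).

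By (4), $b(r_0)\ge4\omega$. By (5) with $q=2R/\alpha(r_0)$,

$$a(r_0)\le4^{L+1/\kappa}c^{L-1}\omega\le\omega/c_1 .$$

Since $a(r_2)>0$, it follows that $r_2-r_0\le\omega/c_1$. At $r_3=r_2+\omega/c_1$ we thus still have $b(r_3)\ge2\omega$. Now (5) with $q=\omega^{\kappa L}$ implies $\alpha(r_3)\le R\omega^{-\kappa L}$. Together with (6), this gives

$$\frac{\omega}{4c_1\varepsilon\eta}\le R\omega^{-\kappa L}.$$

Substituting $\eta$ and $\omega$ and raising to the power $\kappa(L-1)$, we obtain

$$\varepsilon^{-(\kappa+1)(L-1)}\lesssim R^{(\kappa+1)(L-1)+\kappa L+1}.$$

This is $R\gtrsim\varepsilon^{-\gamma}$.

*Proof of the upper bound.* Define

$$R=\varepsilon^{-\gamma},\qquad\omega=R^{-1/(\kappa(L-1))},\qquad\eta=\omega^{(\kappa L+1)/(\kappa+1)},\qquad\sigma=R\omega^{-\kappa L-1}.$$

The value of $\gamma$ gives $\sigma\eta=1/\varepsilon$. Take $\varepsilon$ so small that $\omega\le1/2$. The set

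$$B=\{\zeta\in Q\mid d(\zeta)m(\zeta)\ge\omega^{\kappa L+1}\}$$

is compact, symmetric and convex, since $dm$ is log-concave. By (1), $(1-\omega)Q\subset B\subset(1-\eta)Q$. Hence $B$ is the unit ball of a norm $N$, and on $Q$

$$1-m\le N\le\frac{1-m}{1-\omega}\le1-m+2\omega.\tag7$$

Let

$$\alpha_0(r)=(1-r)^{-\kappa L}-1,\qquad0\le r\le1-\omega,\tag8$$

and continue $\alpha_0$ along its tangent for $r>1-\omega$. On the interval in (8) we have $\alpha_0(r)\asymp r(1-r)^{-\kappa L}$. We verify the conditions of Lemma 3 for

$$g(\zeta)=\alpha_0(N(\zeta))+\sigma\,(N(\zeta)-1)_++\delta(\zeta\mid Q).$$

For the first condition, let $d(\zeta)\ge\varepsilon$. If $m(\zeta)\ge\omega$, then (7) and (1) give $g(\zeta)\gtrsim\|\zeta\|_\infty m(\zeta)^{-\kappa L}\ge\|\zeta\|_\infty/d(\zeta)$. If $m(\zeta)<\omega$, put $\zeta'=\zeta/(1+\eta/2)$.

- If $\zeta'\notin B$, then $g(\zeta)\ge\sigma\eta/2=1/(2\varepsilon)\ge1/(2d(\zeta))$.
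- If $\zeta'\in B$, then $u_j'\ge\eta$, so $u_j\ge u_j'-\eta/2\ge u_j'/2$. Hence $d(\zeta)m(\zeta)\gtrsim\omega^{\kappa L+1}$, and so $d(\zeta)\gtrsim\omega^{\kappa L}$. It follows that $g(\zeta)\ge\alpha_0(1-\omega)\gtrsim1/d(\zeta)$.

For the second condition, (7) and (1) give

$$\alpha_0(N)\lesssim\max\{m,\omega\}^{-\kappa L}\le\omega^{-\kappa(L-1)}m^{-\kappa}\le R/d .$$

If $\zeta\in Q$ and $N(\zeta)>1$, let $\zeta'=\zeta/N(\zeta)$. Then $d(\zeta')m(\zeta')=\omega^{\kappa L+1}$, so $m(\zeta')\le\omega$, and also $d(\zeta')\ge d(\zeta)$. Since $N(\zeta)\le1/(1-m(\zeta'))\le1+2m(\zeta')$,

$$\sigma(N(\zeta)-1)\le2\sigma\omega^{\kappa L+1}/d(\zeta')\le2R/d(\zeta).$$

Lemma 3 now gives $R_\varepsilon(g)\lesssim R$. □

**Example 1.** For uniform perturbations, $\gamma=(2L-2)/(3L-1)$. The best loss has order $\varepsilon^{-2/5}$ for $L=2$ and $\varepsilon^{-1/2}$ for $L=3$, and the exponent tends to $2/3$ as $L$ grows. For the triangular, Beta$(6,6)$ and Beta$(\tfrac12,\tfrac12)$ distributions, the limiting exponents are $3/5$, $7/13$ and $3/4$. □

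### 4.2 Fixed and separable distance measures

The optimal measure in Theorem 1 depends on $\varepsilon$. Real-valued measures that do not, such as $\|\cdot\|_1$ and $\|\cdot\|_2^2$ with outer set $Q$, have a larger loss. So do *separable* allowances, by which we mean

$$g(\zeta)=\sum_jg_j(\zeta_j)+\delta(\zeta\mid Z_2)$$

with univariate allowances $g_j$. These arise, for instance, from a nonnegative phi-divergence function when the inner set is a box and the perturbation matrix is diagonal.

**Proposition 2.** *Let Assumption 1 hold, let $L\ge2$, and let $\varepsilon$ be sufficiently small.*

1. *If $g$ is finite on $Q$, then $R_\varepsilon(g)\ge c_g/\varepsilon$, where $c_g>0$ does not depend on $\varepsilon$. This order is attained by $g=\|\cdot\|_\infty+\delta(\cdot\mid Q)$.*
2. *The infimum of $R_\varepsilon(g)$ over separable allowances has order $\varepsilon^{-(L-1)/L}$.*

*Proof.* A convex function that is finite on $Q$ is bounded above there by its values at the vertices. Fix $\zeta^0$ of depth $d_0$, and let $\zeta$ have depth $\varepsilon$. Then (2) implies $g(\zeta^0)>0$ and $R\ge d_0g(\zeta^0)/(\varepsilon g(\zeta))$. The last ratio is unaffected by scaling $g$, which proves the lower bound in the first part. For the upper bound, apply Lemma 3 to $\|\zeta\|_\infty/\varepsilon+\delta(\zeta\mid Q)$.

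For the second part, put $\omega=\varepsilon^{1/(\kappa L)}$. Separability and (2) give

$$\varepsilon^{-1}\le g((1-\omega)\mathbf 1)=\sum_jg((1-\omega)e_j)\le LR\,\varepsilon^{-1/L}.$$

Conversely, take $g_j(z)=\alpha_0(|z|)$ with $\alpha_0$ as in (8), and $Z_2=Q$. Then $g\asymp\|\zeta\|_\infty\max\{m,\omega\}^{-\kappa L}$ on $Q$. By (1), Lemma 3 applies with $R=\omega^{-\kappa(L-1)}$. □

### 4.3 Several uncertainty sets and several norms

BBHV also allow sums of distance measures, either to a chain of uncertainty sets or to one set (their (10) and (12)). For norm-based terms, both are special cases of

$$g=\sum_{k=1}^Kg_k+\delta(\cdot\mid Z),\qquad g_k(\zeta)=\alpha_k\big(\operatorname{dist}_k(\zeta,Z_k)\big).\tag9$$

Here each term has its own norm, its own function $\alpha_k$ as in Section 4.1, and its own compact convex set $Z_k\ni0$. The outer set $Z\ni0$ is closed and convex.

**Theorem 2.** *Let Assumption 1 hold and let $L\ge2$. There is a constant $c>0$ such that, for all sufficiently small $\varepsilon$ and all $K\ge1$, the infimum over the allowances (9) satisfies*

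$$K^{-1}\varepsilon^{-c/K}\lesssim\inf_gR_\varepsilon(g)\lesssim K\varepsilon^{-L/K}.$$

*Proof of the lower bound.* We use the fact that each term gets steeper as its value grows. Precisely, for $y\in\partial g_k(\zeta)$ and $y'\in\partial g_k(\zeta')$,

$$g_k(\zeta)<g_k(\zeta')<\infty\quad\Longrightarrow\quad\|y\|_*\le\|y'\|_*,\tag{10}$$

in the dual of the $k$th norm. To see this, let $r<r'$ be the distances of the two points to $Z_k$, and put $\mu=(\alpha_k(r')-\alpha_k(r))/(r'-r)$. Any step of length $r'-r$ from $\zeta$ leads to a value of at most $\alpha_k(r')$, so $\|y\|_*\le\mu$. A step of that length from $\zeta'$ toward a nearest point of $Z_k$ leads to a value of at most $\alpha_k(r)$, so $\|y'\|_*\ge\mu$.

Assume (2), and put $T=(2^{\kappa+1}KR)^{1+1/\kappa}$. On $(0,1)^L$ we use the coordinates

$$z_j=\log\frac1{d(\zeta)u_j}.$$

They are an invertible linear function of $(\log u_1,\dots,\log u_L)$, and $\log(1/d)=\nu\sum_jz_j$ with $\nu=\kappa/(\kappa L+1)$. Let $\Delta=C_1\log T$, where the constant $C_1$ is so large that

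$$e^{\Delta/2}\ge2LT^2,\qquad\nu\Delta>2\log T.$$

Let $z^0$ correspond to the multiple of $\mathbf 1$ with depth $\sqrt\varepsilon$. Put $n=2L^2K+1$ and consider the grid $z^0+\Delta\{1,\dots,n\}^L$.

Suppose that $n\Delta\le c_2\log(1/\varepsilon)$ for a sufficiently small constant $c_2$. Then all grid points lie in $(0,1)^L$ and have depth in $[\varepsilon^{3/4},\varepsilon^{1/4}]\subset[\varepsilon,d_0]$. This remains true when the $u_j$ are multiplied by factors in $[1/2,T]$. We derive a contradiction.

Give each grid point $\zeta$ a color $k$ for which $g_k(\zeta)\ge1/(Kd(\zeta))$. Since $g_k$ is finite near $\zeta$, we can choose $y\in\partial g_k(\zeta)$. Halving $u_j$ leads to a value of $g_k$ of at most $2^\kappa R/d(\zeta)$. Multiplying $u_j$ by $(2KR)^{1/\kappa}$ leads to a value of at most $1/(2Kd(\zeta))$. The two subgradient inequalities give

$$(2KR)^{-1-1/\kappa}\le y_ju_jd(\zeta)\le2^{\kappa+1}R.$$

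Consequently,

$$|\log y_j-z_j|\le\log T,\qquad\Big|\log g_k(\zeta)-\nu\sum_jz_j\Big|\le\log T.\tag{11}$$

Fix a color $k$, and put $w_j=\|e_j\|_*$. Call $j$ *dominant* at a grid point if $z_j+\log w_j\ge z_i+\log w_i+\Delta/2$ for all $i\ne j$.

If no index is dominant, then for some pair $i\neq j$ the difference $z_i-z_j$ lies in a prescribed open interval of length $\Delta$. There are at most $\binom L2n^{L-1}$ such points.

If $j$ is dominant at a point of color $k$, then (11) gives $w_jy_j\ge2Lw_iy_i$ for $i\ne j$. By the triangle inequality,

$$\big|\log\|y\|_*-z_j-\log w_j\big|\le\log(2T).\tag{12}$$

Fix $i\ne j$. Two points of color $k$ at which $j$ is dominant cannot differ by a positive multiple of $\Delta(2e_i-e_j)$. Along such a step $g_k$ would strictly increase by (11), while $\|y\|_*$ would strictly decrease by (12), contrary to (10). At most $3n^{L-1}$ lines in this direction meet the grid, as one sees by counting their last grid points.

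Each color is therefore used at most $\big(\binom L2+3L\big)n^{L-1}\le2L^2n^{L-1}$ times. As $n>2L^2K$, the $K$ colors cannot cover the grid. We conclude that $n\Delta>c_2\log(1/\varepsilon)$, which gives $KR\gtrsim\varepsilon^{-c/K}$.

*Proof of the upper bound.* For $k=1,\dots,K$, put $\rho_k=L^{-L}\varepsilon^{kL/(\kappa K)}$ and

$$N_k(\zeta)=\max\Big\{\sum_jy_j|\zeta_j|\ \Big|\ y\ge0,\ \sum_jy_j=1,\ \prod_jy_j\ge\rho_k\Big\}.$$

This is a norm with $N_k\ge\|\cdot\|_\infty/L$. Let $g_k=\rho_k^\kappa\big((1-N_k)^{-\kappa L}-1\big)$ where $N_k<1$, and $g_k=\infty$ elsewhere.

On $Q$, the number $1-N_k$ is the minimum of $y^Tu$ over the same vectors $y$. The inequality of means bounds it below by $L(\rho_k\prod_ju_j)^{1/L}$. Hence $g_k\le1/d$.

If $d(\zeta)\ge\varepsilon$, take $y_j=H/u_j$ with $H=(\sum_i1/u_i)^{-1}$. Then $y_j\ge H\ge\varepsilon^{1/\kappa}/L$, so

$$\rho:=\prod_jy_j=\frac{H^L}{\prod_ju_j}\in[\rho_K,L^{-L}].$$

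Choose $k$ with $\rho_k\le\rho\le\varepsilon^{-L/(\kappa K)}\rho_k$. Then $1-N_k(\zeta)\le LH$, and

$$g_k(\zeta)\gtrsim\|\zeta\|_\infty\,\rho_k^\kappa H^{-\kappa L}\ge\varepsilon^{L/K}\|\zeta\|_\infty/d(\zeta).$$

Lemma 3 applied to $\varepsilon^{-L/K}\sum_kg_k+\delta(\cdot\mid Q)$ completes the proof. □

One may also give every term in (9) its own variable weight and minimize their sum. The resulting total weight of $\ell$ lies between $\theta_g(\ell)$ and $K\theta_g(\ell)$. The lower bound therefore persists, with $K^{-2}$ in place of $K^{-1}$.

## 5 A distance measure with bounded loss

Convexity alone is no obstacle to a small loss. For fixed $L$, Lemma 3 bounds the loss of $1/d-1$, but its constant depends on $L$. One can also define an allowance directly from $V$, in the spirit of the lift zonoids of Koshevoy and Mosler (1998). Its GRC, however, requires evaluating $V$. For uniform perturbations, differences of values of $V$ give volumes of knapsack polytopes, whose exact computation is #P-hard (Dyer and Frieze, 1988). We therefore look for an explicit formula that works in every dimension.

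Let $\Lambda_j(t)=\log\mathrm E[e^{t\xi_j}]$ and $v_j(t)=t^2\Lambda_j''(t)$. For a constant $D\ge2$, define

$$\Psi(\lambda)=\sum_{j=1}^L\Lambda_j(\lambda_j)-\frac12\log\Big(D+\sum_{j=1}^Lv_j(\lambda_j)\Big),\tag{13}$$

$$F(y)=\inf_{\tau>0}\{\tau\Psi(y/\tau)+\tau\log\tau\},\qquad\beta=(F_+)^*.$$

We use the distance measure $\phi(\zeta,\zeta')=\beta(\zeta-\zeta')$ with $Z_1=\{0\}$ and $Z_2=\mathbb R^L$.

**Theorem 3.** *Let $\xi_1,\dots,\xi_L$ be independent, and suppose that one of the following holds.*

*(a) Each $\xi_j$ is a linear combination of independent standard normal variables and Beta$(\kappa,\kappa)$ variables on $[-1,1]$, with possibly different parameters $\kappa\ge1$.*

*(b) Assumption 1 holds.*

*Then there are positive constants $D,H_-,H_+$ such that $\Psi$ is convex, $\beta$ is an allowance, and every affine $\ell$ with $\ell(0)\le0$ satisfies*

$$H_-\,\theta_\beta(\ell)\le V(\ell)\le H_+\,\theta_\beta(\ell).\tag{14}$$

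*In case (a) one can take $D=2$, $H_-=1/\sqrt{12}$ and $H_+=1$. In case (b) the constants depend only on $\kappa$ and $c_0$.*

*Furthermore, let $f(\cdot,x)$ be real-valued and concave, and let $\theta>0$. Then $f(\zeta,x)\le\theta\beta(\zeta)$ for all $\zeta$ if and only if some $y\in\mathbb R^L$ satisfies*

$$\begin{cases}f_*(y,x)\ge0,\\[2pt] \inf_{\tau>0}\{\tau\Psi(y/\tau)+\tau\log(\tau/\theta)\}\le f_*(y,x).\end{cases}\tag{15}$$

*Proof.* *Convexity.* In case (a), Lemma A.1 gives $v_j''\le2D\Lambda_j''$ with $D=2$. In case (b), Lemma A.2 gives the same inequality with $D=1+2M+M^2/2$, where $M$ is the constant of that lemma. Put $v(\lambda)=\sum_jv_j(\lambda_j)\ge0$. Then

$$\nabla^2\Psi=\operatorname{diag}\Big(\Lambda_j''-\frac{v_j''}{2(D+v)}\Big)+\frac{\nabla v\,\nabla v^T}{2(D+v)^2}\succeq0 .$$

The function $F$ is a partial infimum of a jointly convex function, so it is convex. It is finite because $\Psi$ has an affine minorant, and $F(0)<0$. It follows that $\beta\ge0$, $\beta(0)=0$ and $\beta^*=F_+$.

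*The GRC.* Since $f(\cdot,x)$ is real-valued, Fenchel's duality theorem (Rockafellar, 1970, Theorem 31.1) gives

$$\inf_\zeta\{\theta\beta(\zeta)-f(\zeta,x)\}=\max_y\{f_*(y,x)-\theta F_+(y/\theta)\}.$$

Rescaling $\tau$ in the definition of $F$ yields (15). For $\ell(\zeta)=y^T\zeta-s$ with $s\ge0$, the weight $\theta$ is thus feasible exactly when

$$\inf_{\tau>0}\{\tau\Psi(y/\tau)+\tau\log(\tau/\theta)\}\le s.\tag{16}$$

*An identity for $V$.* Fix $\tau>0$, and put $\lambda=y/\tau$ and $Y=\ell(\xi)/\tau$. Let $\mathrm E_\lambda$ denote expectation after reweighting the law of $\xi$ proportionally to $e^{\lambda^T\xi}$. The components remain independent, and $Y$ has variance $v=v(\lambda)$. With $\chi(t)=t_+e^{-t}$, the change of measure gives

$$V(\ell)=\tau\exp\big(\Psi(y/\tau)-s/\tau\big)\,H,\qquad H=\sqrt{D+v}\ \mathrm E_\lambda[\chi(Y)].\tag{17}$$

We show below that

$$H\le H_+\ \text{ always},\qquad H\ge H_-\ \text{ if }\mathrm E_\lambda[Y]=2.\tag{18}$$

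These bounds imply (14). Suppose that $\theta$ satisfies (16), and let $s'>s$. Some $\tau$ then satisfies $\tau\exp(\Psi(y/\tau)-s'/\tau)<\theta$. By (17), $\mathrm E[(y^T\xi-s')_+]\le H_+\theta$. Letting $s'\downarrow s$ gives the right inequality in (14).

For the left inequality, note from (16) that

$$\theta_\beta(\ell)\le\tau\exp\big(\Psi(y/\tau)-s/\tau\big)\qquad\text{for every }\tau>0.$$

If $P(\ell)=0$, the right-hand side is at most $\tau$, so $\theta_\beta(\ell)=0$. Otherwise, $\mathrm E_\lambda[Y]$ tends to $0$ as $\tau\to\infty$. It tends to $\infty$ as $\tau\downarrow0$, because $\mathrm E_\lambda[\ell(\xi)]$ tends to the essential supremum of $\ell(\xi)$, which is positive. Hence $\mathrm E_\lambda[Y]=2$ for some $\tau$, and (17) gives $\theta_\beta(\ell)\le V(\ell)/H_-$.

*Proof of (18) in case (a).* The function $\chi$ is a log-concave probability density with mean $2$ and variance $2$. Let $W$ have this density and be independent of $Y$. Log-concavity is preserved by exponential reweighting, scaling and independent sums. Therefore $W-Y$ has a continuous log-concave density, with mean $2-\mathrm E_\lambda[Y]$ and variance $2+v$. The value of this density at $0$ is $\mathrm E_\lambda[\chi(Y)]$. Both bounds now follow from Theorem A.3.

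*Proof of (18) in case (b).* By Lemma A.2, the third absolute central moments of the summands of $Y$ add up to at most $Mv$. For $v>0$, Theorem A.4 shows that the distribution function of $Y$ is within $M/\sqrt v$ of the normal one with the same mean and variance.

The function $\chi$ has integral $1$, maximum $1/e$ and total variation $2/e$. Integration by parts gives

$$\mathrm E_\lambda[\chi(Y)]\le\frac{1}{\sqrt{2\pi v}}+\frac{2M}{e\sqrt v}\le\frac{2M}{\sqrt v}.$$

Since also $\chi\le1$, we obtain $H\le\sqrt D+2M$, including when $v=0$.

Now let $\mathrm E_\lambda[Y]=2$.

- Suppose $v\ge(13M)^2$. The standard normal density exceeds $0.24$ on $[0,1]$, so the event $2<Y\le2+13M$ has probability at least $(0.24\cdot13-2)M/\sqrt v\ge M/\sqrt v$. Hence $H\ge M\chi(2+13M)$.
- Suppose $v<(13M)^2$. Apply Jensen's inequality under the law reweighted by $Y_+$, and use $\mathrm E_\lambda[Y_+]\ge2$ and $\mathrm E_\lambda[Y_+^2]\le4+v$. This gives
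$$H\ge\mathrm E_\lambda[\chi(Y)]\ge\mathrm E_\lambda[Y_+]\exp\Big(-\frac{\mathrm E_\lambda[Y_+^2]}{\mathrm E_\lambda[Y_+]}\Big)\ge2e^{-2-85M^2}.$$

Neither bound depends on $L$. □

Theorem 3 has several consequences for the GRC approach.

- If $f$ is convex in $x$, then (15) is a convex system in $(x,y,\tau,\theta)$. For $f(\zeta,x)=y(x)^T\zeta-s(x)$, it reduces to $s(x)\ge0$ and (16).
- In case (a), consider any problem whose constraints are affine in $\zeta$ and nominally feasible for some $x\in X$. Then (GRC-sum) comes within a factor $\sqrt{12}$ of the smallest average violation among all nominally feasible solutions. No restriction on violation probabilities is needed.
- For the same problems, the whole trade-off with the objective is approximated. Minimizing the objective subject to $\sum_i\theta_i\le\Theta$ gives average violation at most $\Theta$. The objective value is no worse than that of any nominally feasible solution with average violation at most $\Theta/\sqrt{12}$.
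- For concave $f$, system (15) still guarantees $\mathrm E[f(\xi,x)_+]\le H_+\theta$, because $f(\zeta,x)\le y^T\zeta-f_*(y,x)$.

**Example 2.** For uniform perturbations, (13) reads

$$\Psi(\lambda)=\sum_j\log\frac{\sinh\lambda_j}{\lambda_j}-\frac12\log\Big(2+\sum_j\Big(1-\frac{\lambda_j^2}{\sinh^2\lambda_j}\Big)\Big).$$

The second term is needed for a bound that does not depend on $L$. Let $\ell(\zeta)=h-\sum_{j\le k}(1-\zeta_j)$ with small $h>0$. Then $V(\ell)=h^{k+1}/(2^k(k+1)!)$. Without the second term, the bound on $V(\ell)$ is

$$\inf_{\tau>0}\ \tau e^{h/\tau}\Big(\frac{\tau(1-e^{-2/\tau})}2\Big)^k\sim2^{-k}\Big(\frac{eh}{k+1}\Big)^{k+1},\qquad h\downarrow0 .$$

By Stirling's formula, the limiting ratio to $V(\ell)$ has order $\sqrt k$. The choices $k=1$ and $k=L$ thus differ by a factor of order $\sqrt L$. □

Table 1 collects the results.

| Distance measure | Smallest loss |
|---|---|
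| independent of $\varepsilon$ and finite on $Q$ | order $\varepsilon^{-1}$ |
| separable | order $\varepsilon^{-(L-1)/L}$ |
| convex function of a norm | order $\varepsilon^{-(2L-2)/(3L-1)}$ |
| sum of $K$ norm-based terms, $K$ fixed | between orders $\varepsilon^{-c/K}$ and $\varepsilon^{-L/K}$ |
| $\beta$ of Theorem 3 | at most $\sqrt{12}$, for all $\varepsilon$ and $L$ |

Table 1: Loss under independent uniform perturbations. The first four rows are for fixed $L\ge2$ and $\varepsilon\to0$.

## 6 Concluding remarks

Under Assumption 1, a well-tuned nonlinear function of a norm improves the worst-case loss of the GRC approach from order $1/\varepsilon$ to order $\varepsilon^{-\gamma}$, and no further. A distance measure built from the marginal distributions makes the loss bounded.

The lower bounds are worst-case statements in fixed dimension. The instances in Proposition 1 have uncertain coefficients that multiply the decision variable. They therefore do not conflict with the inventory experiment of BBHV, in which only right-hand sides are uncertain. Some distributional assumption is also necessary: for standard normal perturbations, $\beta$ is itself a function of the Euclidean norm.

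Finally, no allowance can satisfy the two-sided estimate (14) for all concave constraints. Take an affine $\ell$ with $0<\theta_g(\ell)<\infty$, and choose $\zeta^0$ with $\ell(\zeta^0)>\frac12\theta_g(\ell)g(\zeta^0)$. For every $t>0$, the function $\ell(\zeta)-t\|\zeta-\zeta^0\|_2^2$ needs a weight of at least $\theta_g(\ell)/2$. Yet its average violation tends to zero as $t\to\infty$ whenever $\xi$ has a density.

## References

Bahadur, R. R. and R. Ranga Rao (1960). On Deviations of the Sample Mean. *Annals of Mathematical Statistics* 31, pp. 1015–1027.

Bárány, I. and D. G. Larman (1988). Convex Bodies, Economic Cap Coverings, Random Polytopes. *Mathematika* 35, pp. 274–291.

Ben-Tal, A., D. Bertsimas, and D. B. Brown (2010). A Soft Robust Model for Optimization Under Ambiguity. *Operations Research* 58, pp. 1220–1234.

Ben-Tal, A., S. Boyd, and A. Nemirovski (2006). Extending Scope of Robust Optimization: Comprehensive Robust Counterparts of Uncertain Problems. *Mathematical Programming* 107, pp. 63–89.

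Ben-Tal, A., R. Brekelmans, D. den Hertog, and J.-Ph. Vial (2015). *Globalized Robust Optimization for Nonlinear Uncertain Inequalities*. CentER Discussion Paper 2015-031, whose numbering we follow. Journal version: *INFORMS Journal on Computing* 29 (2017), pp. 350–366.

Bertsimas, D., D. den Hertog, and J. Pauphilet (2021). Probabilistic Guarantees in Robust Optimization. *SIAM Journal on Optimization* 31, pp. 2893–2920.

Bobkov, S. G. and G. P. Chistyakov (2015). On Concentration Functions of Random Variables. *Journal of Theoretical Probability* 28, pp. 976–988.

Chen, W. and M. Sim (2009). Goal-Driven Optimization. *Operations Research* 57, pp. 342–357.

Dyer, M. E. and A. M. Frieze (1988). On the Complexity of Computing the Volume of a Polyhedron. *SIAM Journal on Computing* 17, pp. 967–974.

Fan, X., I. Grama, and Q. Liu (2012). *Sharp Large Deviation Probabilities for Sums of Independent Bounded Random Variables*. arXiv:1206.2501.

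Fradelizi, M. (1999). Hyperplane Sections of Convex Bodies in Isotropic Position. *Beiträge zur Algebra und Geometrie* 40, pp. 163–183.

Koshevoy, G. and K. Mosler (1998). Lift Zonoids, Random Convex Hulls and the Variability of Random Vectors. *Bernoulli* 4, pp. 377–399.

Kurtz, J. and B. P. G. van Parys (2026). *Globalized Adversarial Regret Optimization: Robust Decisions with Uncalibrated Predictions*. arXiv:2603.25948.

Long, D. Z., M. Sim, and M. Zhou (2023). Robust Satisficing. *Operations Research* 71, pp. 61–82.

Nemirovski, A. and A. Shapiro (2006). Convex Approximations of Chance Constrained Programs. *SIAM Journal on Optimization* 17, pp. 969–996.

Ramachandra, A., N. Rujeerapaiboon, and M. Sim (2021). *Robust Conic Satisficing*. arXiv:2107.06714.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shevtsova, I. G. (2010). An Improvement of Convergence Rate Estimates in the Lyapunov Theorem. *Doklady Mathematics* 82, pp. 862–864.

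Talagrand, M. (1995). The Missing Factor in Hoeffding's Inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 31, pp. 689–702.

## A Cumulants, log-concave densities and normal approximation

In the two lemmas, $\xi$ is a scalar random variable, $\Lambda(t)=\log\mathrm E[e^{t\xi}]$ and $v(t)=t^2\Lambda''(t)$.

**Lemma A.1.** *If $\xi$ is distributed as a component in Theorem 3(a), then $v''\le2\Lambda''$.*

*Proof.* The inequality is preserved by scaling and by independent sums, and it is an equality for normal variables. For the uniform distribution, $v=1-e^{-2\Lambda}$ with $\Lambda\ge0$, so

$$v''=(2\Lambda''-4\Lambda'^2)e^{-2\Lambda}\le2\Lambda''.$$

It remains to treat the density proportional to $(1-z^2)^{\kappa-1}$ with $\kappa>1$. By symmetry and continuity, it suffices to consider $t>0$.

Integration by parts gives $t\,\mathrm E[(1-\xi^2)e^{t\xi}]=2\kappa\,\mathrm E[\xi e^{t\xi}]$. With $n=t\Lambda'>0$, this reads $v=t^2-n^2-2\kappa n$. Also $tn'=n+v$. Put $\rho=tv'/v$ and $q=v''/\Lambda''$. Differentiation yields

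$$tv'=2n(\kappa-v)-2(\kappa-1)v,$$

$$q=4\kappa-2-2v-2(n+\kappa-1)\rho,\qquad t\rho'=q+\rho-\rho^2.\tag{19}$$

Both $\rho$ and $q$ tend to $2$ as $t\downarrow0$.

We claim that $\rho>0$. At a first zero of $\rho$, the formula for $tv'$ would give $v\le\kappa$. Then $t\rho'=q\ge2\kappa-2>0$, which is impossible at a first zero.

Suppose that $q(t_1)>2$. Then there is $t_0\in[0,t_1)$ with $q(t_0)=2$ and $q>2$ on $(t_0,t_1]$. On this interval, the first identity in (19) gives $\rho<2$, and the second gives $t\rho'>(2-\rho)(1+\rho)>0$. Thus $v$, $n$ and $\rho$ are positive and increasing there. By (19), $q$ is then decreasing, which contradicts $q(t_1)>q(t_0)$. □

**Lemma A.2.** *Let the density of $\xi$ satisfy the bounds in Assumption 1. Let $\mu_r(t)$ be the $r$th absolute central moment of $\xi$ after reweighting by $e^{t\xi}$. There is $M\ge1$, depending only on $\kappa$ and $c_0$, such that for all $t$*

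$$t^2\mu_4\le M^2\mu_2,\qquad|t|\mu_3\le M\mu_2,\qquad v''\le(2+4M+M^2)\Lambda''.$$

*Proof.* All bounds in this proof depend only on $\kappa$ and $c_0$. For $|t|\le1$, the reweighted density is at least $e^{-2}$ times the original one. Hence $\mu_2$ is bounded away from zero, while $\mu_4\le16$.

For $t\ge1$, the variable $W=t(1-\xi)$ has, before normalization and up to a factor $c_0$, the density

$$e^{-w}\min\{w,2t-w\}^{\kappa-1},\qquad0<w<2t .$$

The integral of $1+w^4$ against this function is at most

$$\int_0^\infty(1+w^4)e^{-w}w^{\kappa-1}\,dw+(1+16t^4)e^{-t}t^\kappa/\kappa,$$

which is bounded in $t$. On $(0,1)$ the function equals $e^{-w}w^{\kappa-1}$. Therefore the fourth central moment of $W$ is bounded above, and its variance is bounded away from zero. Their ratio is $t^2\mu_4/\mu_2$. The case $t\le-1$ follows by reflection, which proves the first inequality.

The second follows from $\mu_3^2\le\mu_2\mu_4$. For the third, use $v''=2\Lambda''+4t\Lambda'''+t^2\Lambda''''$ together with $\Lambda''=\mu_2$, $|\Lambda'''|\le\mu_3$ and $\Lambda''''\le\mu_4$. □

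**Theorem A.3** (Fradelizi, 1999; for the last inequality see also Bobkov and Chistyakov, 2015)**.** *A log-concave probability density $p$ on $\mathbb R$ with mean $\mu$ and variance $\sigma^2$ satisfies*

$$\frac1{\sqrt{12}\,\sigma}\le p(\mu)\le\sup_zp(z)\le\frac1\sigma .$$

**Theorem A.4** (Berry–Esseen inequality; constant from Shevtsova, 2010)**.** *Let $Y_1,\dots,Y_L$ be independent with mean zero and total variance $v>0$, and let $\Phi$ be the standard normal distribution function. Then*

$$\sup_z\Big|\Pr\Big(\sum_jY_j\le z\sqrt v\Big)-\Phi(z)\Big|\le0.56\,v^{-3/2}\sum_j\mathrm E|Y_j|^3 .$$
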